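\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{{\rm tr}}
\newcommand{\vio}{{\rm vio}}
\newcommand{\mix}{{\rm mix}}
\newcommand{\cor}{{\rm cor}}
\newcommand{\KL}{{\rm KL}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Problem}[Theorem]{Problem}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{\bf The Computational Cost of Learning without Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Let $F$ be a convex class of functions and let $X$ be a random point in their domain. Put $Y=f^*(X)+W$, where $f^* \in F$ is unknown and $W$ is symmetric and independent of $X$. A learner receives $N$ independent copies of $(X,Y)$ and has to select some $\hat{f} \in F$ for which $\|\hat{f}-f^*\|_{L_2}$ is small. The square of this distance is the excess squared risk of $\hat f$, so prediction and estimation are one problem here.

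When the class and the noise are subgaussian, empirical risk minimization (ERM) with the squared loss reaches every accuracy $r$ above a critical level with probability at least
\begin{equation} \label{eq:tradeoff}
1-2\exp\left(-cN\min\{1,r^2/\|W\|_{L_2}^2\}\right).
\end{equation}
The small-ball method \cite{Men15,Men} was developed to find out how much of this survives without concentration. One conclusion of \cite{Men} is that heavy tails of the noise can be handled by changing the loss: if $F$ is subgaussian, ERM with a suitably calibrated Huber loss performs as though $W$ were gaussian. That remedy has no computational cost, since the procedure is still a convex program.

The case in which both the class and the noise are heavy-tailed was not resolved in \cite{Men}. Its statistical side was addressed by the median-of-means tournaments of Lugosi and Mendelson \cite{LM}, which attain \eqref{eq:tradeoff} when the $L_4$ and $L_2$ norms are equivalent on the class (see also \cite{LL,BM}). But tournaments are not convex programs, and no efficient implementation is known. That leaves the following question (cf.\ \cite{LMr,CHKRT}).

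\begin{Problem} \label{qu:main}
Assume that the class satisfies a norm equivalence of some finite order and that the noise is heavy-tailed. Can one attain the confidence \eqref{eq:tradeoff} by a good choice of a convex loss, or at least by some procedure that runs in polynomial time?
\end{Problem}

We will show that under the Exponential Time Hypothesis the answer is negative. It remains negative if the class has any prescribed number of subgaussian moments, if the law of the noise is known, if the sample size is an arbitrarily large polynomial in the dimension, and if the required accuracy is an arbitrarily large multiple of the noise level.

\subsection{A test case and a benchmark}
One class suffices: the matrix analogue of the $\ell_1$ ball in the persistence problem. Let ${\cal S}_d$ be the space of real symmetric $d \times d$ matrices, with the inner product $\inr{A,B}=\tr(AB)$. Denote the nuclear norm by $\|\cdot\|_1$ and set
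$$
F_d=\left\{\inr{A,\cdot} : A \in {\cal S}_d, \ \|A\|_1 \leq 1 \right\}.
$$
This class is convex and centrally symmetric, and convex optimization over it is tractable.

\begin{Definition} \label{def:admissible}
Let $4 \leq q \leq \infty$. A random variable $h \in L_2$ is subgaussian up to order $q$ if $\|h\|_{L_p} \leq 2\sqrt{p}\|h\|_{L_2}$ for every finite $p \in [2,q]$.

Let $0<\alpha \leq 1$. A problem $Y=f^*(X)+W$, with a square-integrable $X \in {\cal S}_d$ and $f^* \in F_d$, is $(q,\alpha)$-admissible if
\begin{description}
\item{1.} $W$ is independent of $X$ and its density is proportional to $\exp(-|w|^\alpha)$;
\item{2.} $f-f^*$ is subgaussian up to order $q$ for every $f \in F_d$;
\item{3.} $f-h$ is subgaussian up to order $q$ for all $f,h \in F_d$ with $\|f-h\|_{L_2} \geq 1/q$.
\end{description}
\end{Definition}

Thus $q=\infty$ means that $F_d$ is a subgaussian class. The noise level is a constant, and we will only look at the weakest consequence of \eqref{eq:tradeoff}: constant accuracy with confidence $1-\exp(-cN)$. The next statement is our benchmark. It follows from known arguments, which are recalled in Appendix \ref{app:benchmark}.

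\begin{Theorem} \label{thm:benchmark}
For every $0<\alpha \leq 1$ there are constants $c,C,\gamma>0$ for which the following holds. If the problem is $(q,\alpha)$-admissible and $N \geq Cd^2$, then $\|\hat{f}-f^*\|_{L_2} \leq C$ with probability at least $1-\exp(-cN)$, in each of these cases:
\begin{description}
\item{1.} $\hat{f}$ is an empirical minimizer for the nonconvex loss ${\bf 1}_{\{|t|>\gamma\}}$.
\item{2.} Either $q=\infty$ or $\alpha=1$, and $\hat{f}$ minimizes the empirical Huber risk with parameter $1$, up to an additive error of $1/2$.
\end{description}
\end{Theorem}

Hence four moments always suffice statistically, and a convex program suffices if either the class or the noise has light tails.

\subsection{The main results}
The Exponential Time Hypothesis (ETH) \cite{IPZ}, in the randomized form used here, asserts that for some $c>0$ no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$. By a {\it procedure} we mean a randomized algorithm that reads binary digits of the data and returns a rational symmetric matrix. It runs in {\it polynomial time} if its running time is polynomial in $N$, in $d$ and in the lengths of the integer parts of the data.

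Our main result is that the second part of Theorem \ref{thm:benchmark} lists all the tractable pairs $(q,\alpha)$.

\begin{Theorem} \label{thm:main}
Assume ETH. Let $4 \leq q<\infty$, $0<\alpha<1$, $0<c<1$ and $C \geq 1$. There is no polynomial-time procedure that, for every $d$, every $N \geq Cd^C$ and every $(q,\alpha)$-admissible problem, returns $\hat{f} \in F_d$ for which
$$
Pr\left(\|\hat{f}-f^*\|_{L_2} \leq C\right) \geq 1-\exp(-cN).
$$
\end{Theorem}

In particular, no efficiently minimizable loss removes the outliers in this situation. That includes losses that depend on the data, on the covariates or on earlier rounds of estimation. Note that the sample is independent and uncorrupted, and the model is well specified.

The obstruction lies in the quadratic component of the problem, and it can be stated without reference to a target. Under $L_4$--$L_2$ norm equivalence, the covariance of a random vector in $\R^d$ can be estimated up to a small relative error from $N \gtrsim d$ points, with confidence $1-\exp(-cN)$, even if a small fraction of the sample is corrupted \cite{MZ,AZ}. This cannot be done efficiently either.

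\begin{Theorem} \label{thm:cov}
Assume ETH and let $q$, $c$ and $C$ be as in Theorem \ref{thm:main}. Consider the symmetric measures $\mu$ on $\R^d$ for which every linear functional is subgaussian up to order $q$, and let $\Sigma$ be the covariance of $\mu$. Fix either one of the requirements
\begin{equation} \label{eq:cov}
\|\hat{\Sigma}-\Sigma\| \leq \tfrac{1}{3}\|\Sigma\| \qquad {\rm or} \qquad C^{-1}\Sigma \preceq \hat{\Sigma} \preceq C\Sigma .
\end{equation}
There is no polynomial-time procedure that, for every $d$, every $N \geq Cd^C$ and every such $\mu$, meets the requirement with probability at least $1-\exp(-cN)$, given $N$ independent points drawn from $\mu$.

Nor is there one that meets it with probability at least $2/3$ when the points are drawn from $(1-c)\mu+c\nu$ for an arbitrary probability measure $\nu$.
\end{Theorem}

Here too $q<\infty$ is necessary: for subgaussian measures the contaminated problem has a polynomial-time solution \cite{DHPT}.

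\begin{Remark}
Theorem \ref{thm:main} has two limitations. First, as in \cite{Men,LM}, the procedure has to take values in the class. Second, Definition \ref{def:admissible} does not restrict $f-h$ when $f$ and $h$ are very close to each other and both differ from $f^*$. The small-ball argument of \cite{Men} is applied only to $F-f^*$, and that is also the set on which norm equivalence is assumed in \cite{LL}. Still, the theorem does not cover unconstrained linear regression, where norm equivalence is automatically required on a whole linear space. We do not know whether ETH implies hardness in that case. In Theorem \ref{thm:cov} the equivalence does hold for all linear functionals.
\end{Remark}

\subsection{Earlier work}
For the mean of a random vector, subgaussian confidence is attainable in polynomial time \cite{Hop}. For regression and covariance estimation, efficient procedures with dimension-free guarantees are known when the norm equivalence has a sum-of-squares proof \cite{KSS,CHKRT}. Such a proof always exists for subgaussian measures \cite{DHPT}. In general, the best known certificates lose a power of the dimension \cite{HT}.

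The evidence for hardness has been of two kinds. The first consists of average-case reductions and of lower bounds for restricted families of algorithms, for example \cite{DKS,BB,ABCS}, and the low-degree bound for a median-of-means subroutine in \cite{CHKRT}. The hard instances in those articles become easy once the sample size is a large enough polynomial.

The second kind is worst-case, and mostly concerns {\it certifying} a norm equivalence. Building on \cite{HM}, Barak et al.\ \cite{BBHKSZ} showed that under ETH the $2 \to 4$ norm is hard to approximate; see \cite{Bh} for the $L_1$--$L_2$ distortion. Hardness of certification does not imply hardness of estimation, because a learner is promised the norm equivalence and need not verify it. The closest work to ours is that of Hopkins and Li \cite{HL}. They proved that under the Small-Set Expansion Hypothesis it is hard to certify any fixed number of subgaussian moments. To reach an estimation problem, namely the mean of a contaminated resilient distribution, they introduced a stronger hypothesis in which the non-expanding set is unique. The reduction of Hardt and Moitra \cite{HaM} for robust subspace recovery does not provide a norm equivalence. Much of our effort goes into obtaining the required uniqueness from ETH alone.

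Several ingredients are borrowed. Isolation by random parity checks comes from \cite{VV}, and its sparse version from \cite{CIKP}. The use of product vectors and of the purity of their marginals follows \cite{HM,BBHKSZ}. Removing correlations by conditioning on a few coordinates is the method of \cite{RT,BH}. The new steps are a form of isolation that holds at all distances (Lemma \ref{lemma:isolation}), and a random choice of scale that turns it into a moment estimate in every direction (Theorem \ref{thm:uniform}).

\subsection{Some notation}
We write $a \lesssim b$ if $a \leq c_1 b$ for an absolute constant $c_1$. Logarithms are natural unless a base is indicated. The operator, Hilbert--Schmidt and nuclear norms of a matrix are $\|A\|$, $\|A\|_2$ and $\|A\|_1$, and $\|v\|$ is the Euclidean norm of a vector. For binary strings, $|x|$ is the Hamming weight and $x \oplus y$ is the sum modulo $2$. The relative entropy is $\KL(Q\|P)=\E_Q \log(dQ/dP)$, and $P_N$ is the empirical mean.

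\subsection{The organization of the article}
Section \ref{sec:scheme} formulates a testing problem for random quadratic forms. Section \ref{sec:prelim} contains the combinatorial and linear-algebraic tools, and in Section \ref{sec:uniform} they are used to show that the testing problem is hard. Theorems \ref{thm:main} and \ref{thm:cov} are derived in Section \ref{sec:proofs}.

\section{The general scheme -- a hidden kernel} \label{sec:scheme}
An {\it ensemble} is a random positive semidefinite matrix $M \in {\cal S}_d$ with rational entries, defined on a finite probability space with measure $Q$, for which $\E_Q M=I$.

\begin{Definition} \label{def:ensembles}
An ensemble is $(q,\eta)$-flat if $\|\inr{Mv,v}-1\|_{L_q(Q)} \leq \eta$ for every unit vector $v$.

It is $(q,\eta)$-degenerate if there are a probability measure $P$ and a unit vector $u$ for which
\begin{description}
\item{1.} $P \leq (1+\eta)Q$ and $\KL(Q\|P) \leq \eta$;
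\item{2.} $\|\inr{Mv,v}-\E_P\inr{Mv,v}\|_{L_q(P)} \leq \eta$ for every unit vector $v$;
\item{3.} $\E_P \inr{Mu,u} \leq \eta$ and $\E_Q \inr{Mu,u}^{1/2} \leq \eta$.
\end{description}
\end{Definition}

In a degenerate ensemble, almost all of the mean of $\inr{Mu,u}$ comes from outliers. Moreover, one small change of measure suppresses the outliers in {\it all} directions at once. The latter property is the one that a certification lower bound does not provide.

\begin{Theorem} \label{thm:core}
Assume ETH, and let $2 \leq q<\infty$ and $0<\eta<1/2$. Consider algorithms that draw independent copies of $M$ and run in time polynomial in $d$ and in the bit length of the entries. No such algorithm accepts every $(q,\eta)$-degenerate ensemble with probability at least $2/3$ and every $(q,\eta)$-flat ensemble with probability at most $1/3$.
\end{Theorem}

The relevance to Problem \ref{qu:main} is that a procedure which fails with probability $\exp(-cN)$ under $P$ must usually succeed on samples from $Q$. It can therefore be used to detect $u$.

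Let us outline the construction. A solution of a system of constraints is encoded as a tensor product $\psi$ of two-dimensional vectors. The two possible factors are nearly parallel, so $\psi$ is very close to a known subspace of subexponential dimension. The quadratic form examines $t$ random blocks of about $k$ factors each. At $\psi$ its value is a product of $t$ independent mean-one variables, and is typically tiny. At a vector whose marginals on the blocks are far from having rank one, its value is close to $1$.

The difficulty is caused by vectors that belong to neither category, such as encodings of near-solutions at a relative distance of roughly $1/k$ from the solution. Each of them has outliers of its own, and no single change of measure removes them all. The remedy is to choose $k$ at random among $J$ widely separated values. A given vector causes trouble for only a $1/J$ fraction of the choices, while the moments of the form are bounded independently of $k$. Hence its outliers become negligible in $L_q$ when $J$ is large. Those of $\psi$ are present at every scale, and remain. For this to work, the near-solutions must cluster around one solution at every scale, and we begin by arranging that.

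\section{Preliminary estimates} \label{sec:prelim}
\subsection{Isolating a rigid solution}
The starting point is the following consequence of the sparsification lemma \cite{IPZ}, Dinur's PCP theorem of quasi-linear size \cite{Din} and the standard reduction to a bounded number of occurrences \cite{PY}.

\begin{Theorem} \label{thm:pcp}
Assume ETH. There are constants $\kappa_0,\kappa_1,\kappa_2>0$ for which the following holds. Consider 3-CNF formulas with $m$ variables, each appearing in at most $\kappa_1$ clauses. No bounded-error algorithm with running time $\exp(O(m/\log^{\kappa_0}m))$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\kappa_2 m$ clauses.
\end{Theorem}

We refer to formulas of the second type as {\it gapped}. From here on $m$ is sufficiently large, $o(1)$ refers to $m \to \infty$, and
$$
\lambda=\lceil \log^{\kappa_0+3} m \rceil, \qquad K=30\lambda^6 .
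$$

\begin{Definition}
A system $\Psi$ is a family of constraints on $n$ Boolean variables, where $m \leq n \leq Km$. Each constraint involves between one and three variables and is satisfiable on its own, and each variable appears in at most $K$ constraints. Let $\vio(x)$ be the number of constraints violated by $x \in \{0,1\}^n$.

The system is rigid, with solution $a$, if $\vio(a)=0$ and $|x \oplus a| \leq K \vio(x)$ for every $x$. It is infeasible if $n \leq K\vio(x)$ for every $x$.
\end{Definition}

\begin{Lemma} \label{lemma:isolation}
There is a randomized polynomial-time algorithm that receives a formula $\Phi$ as in Theorem \ref{thm:pcp}, and either aborts or returns a system. If $\Phi$ is gapped, every system it returns is infeasible. If $\Phi$ is satisfiable, it returns a rigid system with probability at least $\exp(-m/\log^{\kappa_0}m)$.
\end{Lemma}

\proof Make $\lfloor m/\lambda \rfloor$ independent uniform choices, each being either a clause or `nothing'. Delete the chosen clauses to obtain a formula $\Phi'$. Select $r$ uniformly in $\{1,\dots,2m\}$, a uniform vector $b \in \mathbb{F}_2^r$, and a matrix $\Lambda \in \mathbb{F}_2^{r \times m}$ whose entries are independent and equal $1$ with probability $\lambda^2/m$. Abort if some row or column of $\Lambda$ has weight larger than $4\lambda^2$.

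The system consists of the clauses of $\Phi'$ and the equations $\Lambda x=b$. An equation $x_{i_1} \oplus \dots \oplus x_{i_w}=b_k$ is written as a chain of constraints
$$
y_0=0, \qquad y_l=y_{l-1} \oplus x_{i_l} \ \ (1 \leq l \leq w), \qquad y_w=b_k,
$$
using new variables for each equation. There are $n \leq 11\lambda^2 m$ variables, and each appears in at most $\kappa_1+4\lambda^2 \leq K$ constraints. If $\Phi$ is gapped, every assignment violates at least $\kappa_2m-m/\lambda \geq n/K$ constraints.

Assume now that $\Phi$ is satisfiable, and let $s(\Phi')$ be the number of solutions of a subformula $\Phi'$. Consider a subformula that maximizes
$$
\log_2 s(\Phi')-\lambda|\Phi \setminus \Phi'| .
$$
The maximum is nonnegative, so $|\Phi \setminus \Phi'| \leq m/\lambda$. Put $s=s(\Phi')$. With probability at least $(\kappa_1m+1)^{-m/\lambda}/(2m)$, the algorithm selects this $\Phi'$ and $r=\lceil \log_2 s+8m/\lambda \rceil$. Condition on that event.

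Let $v(x)$ be the number of clauses of $\Phi'$ violated by $x \in \{0,1\}^m$, and set $v_0=\lfloor m/\lambda^2 \rfloor$. By maximality, deleting at most $v_0$ further clauses leaves a formula with at most $2^{\lambda v_0}s$ solutions. Hence
\begin{equation} \label{eq:count}
|\{x : v(x) \leq v_0\}| \leq (\kappa_1m+1)^{v_0}2^{\lambda v_0}s \leq 2^{2m/\lambda}s .
\end{equation}

Fix a solution $a$ of $\Phi'$. We claim that with probability $1-o(1)$ with respect to $\Lambda$,
\begin{equation} \label{eq:rigid}
|x \oplus a| \leq \lambda^2\big(v(x)+|\Lambda(x \oplus a)|\big) \quad {\rm for \ every \ } x \in \{0,1\}^m .
\end{equation}
If $|z|=w$, the coordinates of $\Lambda z$ are independent, and each equals $1$ with a probability $\pi_w$ that satisfies
$$
\frac{1}{2} \geq \pi_w=\frac{1-(1-2\lambda^2/m)^w}{2} \geq \frac{1-\exp(-2\lambda^2w/m)}{2}.
$$
Set $w_0=m\log m/\lambda^2$ and consider two ranges of $w$.

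If $1 \leq w \leq w_0$ then $\pi_w \geq \lambda^2w/(4m\log m)$, and thus $\E|\Lambda z| \geq 2w\log^2m$. By Chernoff's inequality, $Pr(|\Lambda z|<w) \leq \exp(-w\log^2m/4)$. There are at most $m^w$ vectors of weight $w$. Therefore, with probability $1-o(1)$, \eqref{eq:rigid} holds whenever $|x \oplus a| \leq w_0$.

If $w>w_0$ then $\pi_w \geq (1-m^{-2})/2$, and $\Lambda z$ takes each value with probability at most $2^{-r}(1+m^{-2})^r \leq 2^{1-r}$. Hence
$$
Pr(|\Lambda z| \leq v_0) \leq (r+1)^{v_0}2^{1-r} \leq 2^{1-7m/\lambda}/s .
$$
By \eqref{eq:count}, with probability $1-o(1)$ every $x$ with $|x \oplus a|>w_0$ satisfies either $v(x) \geq v_0+1$ or $|\Lambda(x \oplus a)| \geq v_0+1$. Since $\lambda^2(v_0+1) \geq m$, the claim follows.

By Chernoff's inequality the algorithm aborts with probability $o(1)$. Let ${\cal A}_a$ be the event that it does not abort, that \eqref{eq:rigid} holds and that $b=\Lambda a$. Then $Pr({\cal A}_a) \geq 2^{-r-1}$. On ${\cal A}_a$ the only solution of $\Phi'$ with $\Lambda x=b$ is $a$, so these events are disjoint. Their union has probability at least $s2^{-r-1} \geq 2^{-8m/\lambda-2}$. Together with the cost of the conditioning, this is larger than $\exp(-m/\log^{\kappa_0}m)$.

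Finally, on ${\cal A}_a$ extend $a$ by its partial sums to a solution of the system. Consider an assignment $(x,y)$ that violates $k$ constraints. The chain of every equation that $x$ fails to satisfy contains a violated constraint, so $|x \oplus a| \leq \lambda^2k$ by \eqref{eq:rigid}. A chain that contains neither a violated constraint nor a wrong $x_i$ has the correct values of $y$. The total number of wrong variables is therefore at most $\lambda^2k+(4\lambda^2+1)(k+4\lambda^4k) \leq Kk$.
\endproof

\subsection{Two facts on marginals}
A {\it state} is a positive semidefinite operator $\rho$ of trace one on $(\C^2)^{\otimes 2n}$, and the $2n$ tensor factors are called {\it sites}. For a set of sites $B$, the marginal $\rho_B$ is the partial trace of $\rho$ over the remaining sites. We write $\rho_i$ and $\rho_{ij}$ when $B$ consists of one or two sites. If $\chi=\bigotimes_{i \in B}\chi_i$ is a product of unit vectors, then
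\begin{equation} \label{eq:union}
\tfrac{1}{4}\|\rho_B-\chi\chi^*\|_1^2 \leq 1-\inr{\rho_B\chi,\chi} \leq \sum_{i \in B}\big(1-\inr{\rho_i\chi_i,\chi_i}\big).
\end{equation}
The first inequality is the standard comparison of trace distance and fidelity \cite{NC}. The second is the union bound for commuting projections. Set
$$
\mix(\rho)=\sum_{i=1}^{2n}(1-\|\rho_i\|), \qquad \cor(\rho)=\sum_{i \neq j}\|\rho_{ij}-\rho_i \otimes \rho_j\|_1 .
$$
The first fact is that outside a few sites, every state is a mixture of states with small pairwise correlations. The argument is that of \cite{RT,BH}.

\begin{Lemma} \label{lemma:pinning}
For every state $\rho$ there are a set ${\cal R}$ of at most $\sqrt{n}$ sites and a finitely valued random state $\rho^w$ with the following properties: $\E_w\rho^w_B=\rho_B$ whenever $B \cap {\cal R}=\emptyset$, and $\E_w \cor(\rho^w) \lesssim n^{7/4}$.
\end{Lemma}

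\proof Let $A_1,\dots,A_6$ be the operators $(I \pm {\cal P})/6$, where ${\cal P}$ ranges over the three Pauli matrices. They are positive semidefinite, sum to $I$, and span the Hermitian $2 \times 2$ matrices. Define random variables $\omega_1,\dots,\omega_{2n} \in \{1,\dots,6\}$ whose joint law is $\tr(\rho \bigotimes_i A_{\omega_i})$.

Put $\ell=\lceil \sqrt{n} \rceil$. By the chain rule for mutual information, for any sites $i_1,\dots,i_\ell,j$,
$$
\sum_{k=1}^{\ell} I(\omega_{i_k};\omega_j \,|\, \omega_{i_1},\dots,\omega_{i_{k-1}}) \leq \log 6 .
$$
Averaging over independent, uniformly distributed sites, one finds a set ${\cal R}$ of fewer than $\ell$ sites for which
$$
\sum_{i,j} I(\omega_i;\omega_j \,|\, \omega_{\cal R}) \leq (2n)^2 \ell^{-1}\log 6 .
$$
Let $w$ be distributed as $\omega_{\cal R}$. Outside ${\cal R}$, define $\rho^w$ to be the normalized partial trace over ${\cal R}$ of $\rho\bigotimes_{i \in {\cal R}}A_{w_i}$. Extend it to all the sites by tensoring with a fixed product state on ${\cal R}$. The first property is immediate, and pairs that meet ${\cal R}$ do not contribute to $\cor(\rho^w)$.

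For distinct $i,j \notin {\cal R}$, the law of $(\omega_i,\omega_j)$ conditioned on $\omega_{\cal R}=w$ is given by $\tr(\rho^w_{ij}(A_k \otimes A_l))$. The products $A_k \otimes A_l$ span the Hermitian $4 \times 4$ matrices. Hence, by Pinsker's inequality,
$$
\E_w\|\rho^w_{ij}-\rho^w_i \otimes \rho^w_j\|_1 \lesssim I(\omega_i;\omega_j \,|\, \omega_{\cal R})^{1/2},
$$
and the claim follows from the Cauchy--Schwarz inequality.
\endproof

The second fact is that when the correlations are small, a slight departure from rank one at individual sites accumulates over a random block.

\begin{Lemma} \label{lemma:purity}
Let $B$ contain each site independently with probability $\beta \leq 1/2$. If $\mix(\rho)>0$ then
$$
\E_B \|\rho_B\|_2^2 \leq \exp\big(-\beta\,\mix(\rho)/2\big)+\frac{8(n+\cor(\rho))}{\mix(\rho)^2}.
$$
\end{Lemma}

\proof Consider two copies of the space, and let $\tau_i$ exchange the two copies of the site $i$. The $\tau_i$ are commuting self-adjoint involutions, and
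$$
\|\rho_B\|_2^2=\tr\Big((\rho \otimes \rho)\prod_{i \in B}\tau_i\Big).
$$
Their joint spectral measure with respect to $\rho \otimes \rho$ defines random signs $(s_i)$ for which $\|\rho_B\|_2^2=\E\prod_{i \in B}s_i$ for every $B$. Let $S$ be the number of negative signs. Averaging over $B$ gives $\E_B\|\rho_B\|_2^2=\E(1-2\beta)^S$.

Since $\|\rho_i\|_2^2 \leq \|\rho_i\|$, we have $\E S \geq \mix(\rho)/2$. Also, for $i \neq j$,
$$
{\rm cov}(s_i,s_j)=\|\rho_{ij}\|_2^2-\|\rho_i \otimes \rho_j\|_2^2 \leq 2\|\rho_{ij}-\rho_i \otimes \rho_j\|_1,
$$
so ${\rm var}(S) \leq (n+\cor(\rho))/2$. By Chebyshev's inequality, the second term in the assertion bounds $Pr(S \leq \mix(\rho)/4)$. Outside that event, the first term bounds $(1-2\beta)^S$.
\endproof

\section{A uniform estimate on the quadratic process} \label{sec:uniform}
Throughout this section $\Psi$ is a system that is either rigid or infeasible. Recall that $K \to \infty$, and that every fixed power of $K$ is $n^{o(1)}$.

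\subsection{Encoding the constraints}
Assign two sites to each variable. Define $\theta$ by $\sqrt{\theta}=2K/(K^2+1)$. Thus $K^{-2} \leq \theta \leq 4K^{-2}$, and the unit vectors
$$
\phi_0=(\sqrt{1-\theta},\sqrt{\theta}), \qquad \phi_1=(\sqrt{1-\theta},-\sqrt{\theta})
$$
have rational coordinates. Note that
\begin{equation} \label{eq:gram}
\phi_0\phi_0^*+\phi_1\phi_1^*={\rm diag}(2-2\theta,2\theta).
\end{equation}
For a binary string $b$ put $\phi_b=\bigotimes_i \phi_{b_i}$. An assignment $b$ to a set of variables is encoded by $\phi_b \otimes \phi_b$, where the first factor occupies the first sites of these variables and the second factor occupies their second sites.

Given a constraint $\sigma \in \Psi$, consider the sites of its variables. Let $\Pi_\sigma$ be the orthogonal projection, acting on those sites, whose kernel is
$$
{\rm span}\{\phi_b \otimes \phi_b : b \ {\rm satisfies} \ \sigma\}.
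$$
Set $H=\sum_{\sigma \in \Psi}\Pi_\sigma$, and note that $\|H\| \leq Kn$. We call $\tr(H\rho)$ the {\it energy} of $\rho$.

If $\Psi$ is rigid with solution $a$, let $\psi=\phi_a \otimes \phi_a$ and denote its factor at the site $i$ by $\psi_i$. Clearly $H\psi=0$. Define
$$
\Delta(\rho)=
\begin{cases}
\sum_{i=1}^{2n}\big(1-\inr{\rho_i\psi_i,\psi_i}\big) & {\rm if} \ \Psi \ {\rm is \ rigid},
\\
2n & {\rm if} \ \Psi \ {\rm is \ infeasible}.
\end{cases}
$$

\begin{Lemma} \label{lemma:rigidity}
For every state, $\Delta(\rho) \leq K^{17}\big(\mix(\rho)+\tr(H\rho)\big)$.
\end{Lemma}

\proof Put $\Xi=\mix(\rho)+\tr(H\rho)$. For a constraint $\sigma$, let $\rho_\sigma$ be the marginal on its sites and set
$$
\xi_\sigma=\tr(\Pi_\sigma\rho)+\sum_i(1-\|\rho_i\|),
$$
where the sum is over those sites. Then $\sum_\sigma \xi_\sigma \leq K\Xi$.

We first show that some assignment $b$ that satisfies $\sigma$ has
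\begin{equation} \label{eq:local}
1-\inr{\rho_\sigma(\phi_b \otimes \phi_b),\phi_b \otimes \phi_b} \leq 625\,\theta^{-6}\xi_\sigma .
\end{equation}
One may assume that $\xi=\xi_\sigma \leq 1/2$. Let $\chi$ be the tensor product of leading unit eigenvectors of the $\rho_i$. By \eqref{eq:union}, $\|(I-\chi\chi^*)\rho_\sigma^{1/2}\|_2 \leq \sqrt{\xi}$. Since $\|\Pi_\sigma\rho_\sigma^{1/2}\|_2 \leq \sqrt{\xi}$ as well,
$$
\sqrt{1-\xi}\,\|\Pi_\sigma\chi\| \leq \|\Pi_\sigma\chi\chi^*\rho_\sigma^{1/2}\|_2 \leq 2\sqrt{\xi}.
$$
Thus $\chi$ is within $3\sqrt{\xi}$ of a combination $\sum_b c_b\,\phi_b \otimes \phi_b$, in which $c_b=0$ unless $b$ satisfies $\sigma$.

Identify $x \otimes y$ with the matrix $xy^T$. Then $\chi$ has rank one, and the combination is $V{\rm diag}(c_b)V^T$, where $V$ is the square matrix whose columns are all the $\phi_b$. By \eqref{eq:gram}, the smallest singular value of $V$ is at least $\theta^{3/2}$. The second singular value of $V{\rm diag}(c_b)V^T$ is at most $3\sqrt{\xi}$, so all but the largest of the $|c_b|$ are at most $3\theta^{-3}\sqrt{\xi}$. There are at most eight coefficients. Hence $\chi$ is within $24\theta^{-3}\sqrt{\xi}$ of a multiple of $\phi_b \otimes \phi_b$ for one satisfying assignment $b$. If $\Pi$ is the projection onto the orthogonal complement of that vector, then
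$$
\|\Pi\rho_\sigma^{1/2}\|_2 \leq \|\Pi\chi\|+\sqrt{\xi} \leq 25\theta^{-3}\sqrt{\xi},
$$
which is \eqref{eq:local}.

Next, define an assignment $x$ as follows. If $i$ is the first site of a variable, give that variable the value $b \in \{0,1\}$ that maximizes $\inr{\rho_i\phi_b,\phi_b}$. By \eqref{eq:gram}, at most one of these two numbers exceeds $1-\theta$. Put $\kappa=625\,\theta^{-7}$. If $\kappa\xi_\sigma<1$, the right-hand side of \eqref{eq:local} is smaller than $\theta$. The assignment in \eqref{eq:local} then agrees with $x$, so $x$ satisfies $\sigma$. Therefore
$$
\vio(x) \leq \kappa\sum_\sigma\xi_\sigma \leq \kappa K\Xi .
$$
If $\Psi$ is infeasible, it follows that $\Delta(\rho)=2n \leq 2\kappa K^2\Xi$.

If $\Psi$ is rigid, the variables on which $x$ and $a$ differ contribute at most $2\kappa K^2\Xi$ to $\Delta(\rho)$. Consider any other variable. By rigidity it appears in some constraint $\sigma$. Each of its two sites contributes at most $\kappa\xi_\sigma$: this follows from \eqref{eq:local} if $\kappa\xi_\sigma<1$, and is trivial otherwise. Each constraint is used for at most six sites, so these variables contribute at most $6\kappa K\Xi$.

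In both cases, $\Delta(\rho) \leq 8\kappa K^2\Xi \leq 5000K^{16}\Xi \leq K^{17}\Xi$.
\endproof

\subsection{Random blocks at a random scale}
Fix integers $t$ and $J$ that do not depend on $m$, and put $\beta_j=K^{19j}/n$. Define a random operator $L$ in three steps.
\begin{description}
\item{$\bullet$} Select the scale $j$ uniformly in $\{1,\dots,J\}$.
\item{$\bullet$} Select disjoint blocks $B_1,\dots,B_t$. Each site, independently, joins $B_s$ with probability $\beta_j$ for every $s$, and remains outside all the blocks with probability $1-t\beta_j$. Let $B$ be the union of the blocks.
\item{$\bullet$} Let $g_s \in (\R^2)^{\otimes B_s}$ be independent vectors whose coordinates are independent symmetric signs. Put $G=\bigotimes_s g_s$, and set $L=GG^* \otimes I$, where the identity acts on the sites outside $B$.
\end{description}
Denote by $\E_g$ the expectation conditioned on the scale and on the blocks. Clearly $\E_gL=I$. For every Hermitian $A$ and $p \geq 1$,
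\begin{equation} \label{eq:moments}
\E_g|\tr(AL)| \leq \|A_B\|_1 \leq \|A\|_1 \quad {\rm and} \quad \|\tr(AL)\|_{L_p} \leq (2p)^t\|A\|_1 .
\end{equation}
Indeed, $\tr(AL)=\inr{A_BG,G}$, and by the spectral theorem it suffices to consider $|\inr{G,\chi}|^2$ for a unit vector $\chi$. Its mean is $1$. The real and imaginary parts of $\inr{G,\chi}$ are polynomials of degree $t$ in independent signs, so the second estimate follows from Bonami's inequality \cite{OD}. It is essential that \eqref{eq:moments} does not depend on $J$.

If $\Psi$ is rigid, put
$$
Z=\inr{L\psi,\psi}=\prod_{s=1}^t z_s^2, \qquad {\rm where} \quad z_s=\Big\langle g_s,\bigotimes_{i \in B_s}\psi_i \Big\rangle .
$$
If $\Psi$ is infeasible, put $Z=1$. In both cases $\E_gZ=1$.

\begin{Lemma} \label{lemma:Z}
There is an absolute constant $c_0>0$ such that if $\Psi$ is rigid, then $\E Z^{1/2} \leq (1-c_0)^t+o(1)$.
\end{Lemma}

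\proof The largest squared coefficient in $z_s$ is $(1-\theta)^{|B_s|}$. Given $j$, its mean is $(1-\theta\beta_j)^{2n}=o(1)$. Hence, with probability $1-o(1)$, it is at most $1/2$ for every $s$. Fix such blocks and let $z=z_s$. The sum of the fourth powers of the coefficients is at most $1/2$, so $\E_g(z^2-1)^2 \geq 1$. By the Cauchy--Schwarz and Khintchine inequalities,
$$
1 \leq \big(\E_g(z^2-1)^2\big)^2 \leq \E_g(|z|-1)^2 \cdot \E_g(|z|+1)^2(z^2-1)^2 \lesssim 1-\E_g|z| .
$$
The $z_s$ are conditionally independent, and for any choice of blocks $\E_gZ^{1/2} \leq 1$. The claim follows.
\endproof

We can now prove the main technical estimate. On every state of low energy, the fluctuations of the quadratic form are accounted for by the scale and by the single random variable $Z$.

\begin{Theorem} \label{thm:uniform}
For every $t$, $q \geq 2$ and $\eps>0$ there is $J$ for which the following holds when $m$ is large enough. For every state $\rho$ with $\tr(H\rho) \leq \sqrt{n}$ there are numbers $a_1,\dots,a_J \in [0,1]$ such that
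$$
\big\|\tr(\rho L)-1-a_j(Z-1)\big\|_{L_q} \leq \eps,
$$
where $j$ is the random scale of $L$.
\end{Theorem}

\proof Let ${\cal R}$ and $\rho^w$ be given by Lemma \ref{lemma:pinning}, with $w$ independent of $L$. All the $o(1)$ terms below are uniform in $\rho$ and in $w$.

The set $B$ meets ${\cal R}$ with probability at most $t\beta_J\sqrt{n}=o(1)$. If it does not, $\tr(\rho L)=\E_w\tr(\rho^wL)$. Hence, by \eqref{eq:moments},
\begin{equation} \label{eq:mixture}
\|\tr(\rho L)-\E_w\tr(\rho^wL)\|_{L_1}=o(1).
\end{equation}
At most $K\sqrt{n}$ constraints involve a site in ${\cal R}$, so $\E_w\tr(H\rho^w) \leq (K+1)\sqrt{n}$. Call $w$ {\it regular} if
$$
\tr(H\rho^w) \leq n^{3/4} \quad {\rm and} \quad \cor(\rho^w) \leq n^{15/8}.
$$
By Markov's inequality, $w$ is regular with probability $1-o(1)$.

Say that $w$ is {\it near} at the scale $j$ if $\beta_j\Delta(\rho^w) \leq 1/K$, and that it is {\it far} if $\beta_j\Delta(\rho^w) \geq K^{18}$. Since $\beta_{j+1}=K^{19}\beta_j$, for each $w$ there is at most one scale at which it is neither. If $\Psi$ is infeasible, $w$ is far at every scale.

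Fix $j$ and a $w$ that is near at that scale. Let $\psi_B=\bigotimes_{i \in B}\psi_i$. By \eqref{eq:moments} and \eqref{eq:union},
\begin{equation} \label{eq:near}
\E\big(|\tr(\rho^wL)-Z| \ \big| \ j\big) \leq \E_B\|\rho^w_B-\psi_B\psi_B^*\|_1 \leq 2\big(t\beta_j\Delta(\rho^w)\big)^{1/2}=o(1).
\end{equation}

Next, fix $j$ and a regular $w$ that is far. By Lemma \ref{lemma:rigidity},
$$
\beta_j\,\mix(\rho^w) \geq K-\beta_jn^{3/4} \geq K/2,
$$
and in particular $\mix(\rho^w) \geq nK^{-19J}$. For a nonempty $S \subset \{1,\dots,t\}$, the set $B_S=\bigcup_{s \in S}B_s$ contains each site independently with probability $|S|\beta_j \in [\beta_j,1/2]$. Lemma \ref{lemma:purity} gives
$$
\E_B\|\rho^w_{B_S}\|_2^2 \leq \exp(-K/4)+16K^{38J}n^{-1/8}=o(1).
$$
Write $g_sg_s^*=I+D_s$. Given the blocks, the $D_s$ are independent and centred. The covariance of each, viewed as a random vector in the Hilbert--Schmidt space, has norm at most $2$. Therefore the terms in the expansion
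$$
\tr(\rho^wL)-1=\sum_{S \neq \emptyset}\tr\Big(\rho^w_{B_S}\bigotimes_{s \in S}D_s\Big)
$$
are orthogonal, and
\begin{equation} \label{eq:far}
\E\big(|\tr(\rho^wL)-1|^2 \ \big| \ j\big) \leq \sum_{S \neq \emptyset}2^{|S|}\,\E_B\|\rho^w_{B_S}\|_2^2=o(1).
\end{equation}

Let $a_j$ be the probability that $w$ is near at the scale $j$. Then $1+a_j(Z-1)$ is the average over $w$ of the variable that equals $Z$ when $w$ is near and $1$ otherwise. We compare this variable with $\tr(\rho^wL)$. The pairs $(w,j)$ that are not covered by \eqref{eq:near} or \eqref{eq:far} have total probability at most $1/J+o(1)$. For such a pair both variables are nonnegative with mean one, so their $L_1$ distance is at most $2$. Together with \eqref{eq:mixture}, this shows that $D=\tr(\rho L)-1-a_j(Z-1)$ satisfies
$$
\E|D| \leq 2/J+o(1).
$$
By \eqref{eq:moments}, $\|D\|_{L_{2q-1}} \leq 1+2(4q)^t$ for any $J$. Since $\E|D|^q \leq (\E|D|)^{1/2}(\E|D|^{2q-1})^{1/2}$, it suffices to take $J$ large in terms of $t$, $q$ and $\eps$.
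\endproof

\subsection{Proof of Theorem \ref{thm:core}}
Put $\eps=\eta/10$ and select three constants, in the following order. Let $T$ be such that the average of $T$ independent copies of any $[0,1]$-valued variable is within $\eps$ of its mean in $L_q$. Let $t$ satisfy
\begin{equation} \label{eq:t}
4(2q)^{2q}\sqrt{T}(1-c_0)^t \leq \eps^q .
\end{equation}
Finally, let $J$ be given by Theorem \ref{thm:uniform}. Consider independent copies $(j_k,L_k,Z_k)_{k=1}^T$ of $(j,L,Z)$. Denote the underlying measure by $Q$, and the averages of the $L_k$ and of the $Z_k$ by $\bar{L}$ and $\bar{Z}$.

\medskip
\noindent{\it The ensemble.} Let $E \subset (\R^2)^{\otimes 2n}$ be spanned by the standard basis vectors indexed by the strings $x \in \{0,1\}^{2n}$ with $|x| \leq 4\theta n$. Since $n \leq Km$ and $\theta \leq 4K^{-2}$, its dimension $d$ satisfies $d \geq n$ and
\begin{equation} \label{eq:dim}
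\log d \leq 4\theta n\log\frac{e}{2\theta} \leq \frac{m}{\log^{\kappa_0}m}.
\end{equation}
Let $\iota$ be the inclusion of $E$, and put $H_0=\iota^*H\iota$ and $U=\iota(I+H_0)^{-1}$. Then $\|U\| \leq 1$ and $U^*HU=H_0(I+H_0)^{-2} \preceq I$. Define
$$
M=U^*\bar{L}U+I-U^*U .
$$
This matrix is rational and positive semidefinite, and $\E_QM=I$.

Given $\Psi$, a copy of $M$ can be generated in time polynomial in $d$. Indeed, the entries of $H_0$ are sums of entries of rational projections of size at most $64$. The $(x,y)$ entry of $\iota^*L\iota$ vanishes unless $x$ and $y$ agree outside $B$, and then equals $\prod_sg_s(x_{B_s})g_s(y_{B_s})$. Thus at most $td$ of the signs have to be drawn for each $L_k$.

We claim that for every unit vector $v \in E$ there are $a_1,\dots,a_J \in [0,1]$ for which
\begin{equation} \label{eq:expansion}
\Big\|\inr{Mv,v}-1-\frac{1}{T}\sum_{k=1}^Ta_{j_k}(Z_k-1)\Big\|_{L_q(Q)} \leq \eps .
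\end{equation}
To see this, put $y=Uv$, so that $\inr{Mv,v}-1=\inr{\bar{L}y,y}-\|y\|^2$. If $\|y\|^2 \leq n^{-1/2}$, take $a_j=0$ and use \eqref{eq:moments}. Otherwise the state $yy^*/\|y\|^2$ has energy at most $\sqrt{n}$. Apply Theorem \ref{thm:uniform} to that state, multiply by $\|y\|^2 \leq 1$, and average over $k$.

If $\Psi$ is infeasible then $Z_k=1$, and \eqref{eq:expansion} shows that $M$ is $(q,\eta)$-flat.

\medskip
\noindent{\it The rigid case.} Put $\delta=\E_Q\bar{Z}^{1/2} \leq \sqrt{T}\,\E Z^{1/2}$. By Lemma \ref{lemma:Z} and \eqref{eq:t}, $2(2q)^{2q}\delta \leq \eps^q$, and in particular $\delta \leq \eps$. Define
$$
\frac{dP}{dQ}=\frac{\exp(-\bar{Z}^{1/2})}{\E_Q\exp(-\bar{Z}^{1/2})}.
$$
The denominator belongs to $[1-\delta,1]$. Hence $P \leq (1+\eta)Q$ and $\KL(Q\|P) \leq \delta$, which is the first property in Definition \ref{def:ensembles}. Since $s^{2q}e^{-s} \leq (2q)^{2q}s$ for $s \geq 0$,
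$$
\E_P\bar{Z}^q \leq 2(2q)^{2q}\delta \leq \eps^q .
$$
Let $v$ and $(a_j)$ be as in \eqref{eq:expansion}, and set $\bar{a}=J^{-1}\sum_ja_j$. Using that $P \leq 2Q$,
$$
\|\inr{Mv,v}-(1-\bar{a})\|_{L_q(P)} \leq 2\eps+2\Big\|\frac{1}{T}\sum_{k=1}^Ta_{j_k}-\bar{a}\Big\|_{L_q(Q)}+\|\bar{Z}\|_{L_q(P)} \leq 5\eps .
$$
Replacing $1-\bar{a}$ by the mean at most doubles the bound, which gives the second property.

The squared coordinates of $\psi$ form the law of $2n$ independent bits with mean $\theta$. Let $u$ be the normalized projection of $\psi$ onto $E$. By Chernoff's inequality, $\|u-\psi\| \leq 2\exp(-\theta n/3)$. Since $H\psi=0$,
$$
\|Uu-u\| \leq \|H_0u\| \leq Kn\|u-\psi\|=o(1).
$$
Thus $\|Uu-\psi\|=o(1)$, and \eqref{eq:moments} gives $\|\inr{Mu,u}-\bar{Z}\|_{L_1(Q)}=o(1)$. Therefore $\E_P\inr{Mu,u} \leq \eps+o(1)$ and $\E_Q\inr{Mu,u}^{1/2} \leq \delta+o(1)$. This is the third property, and $M$ is $(q,\eta)$-degenerate.

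\medskip
\noindent{\it Conclusion.} Suppose that an algorithm as in Theorem \ref{thm:core} exists, and let $\Phi$ be a formula. Apply Lemma \ref{lemma:isolation} independently $\lceil m\exp(m/\log^{\kappa_0}m) \rceil$ times. For each system obtained, run the algorithm $m$ times on the corresponding ensemble and take the majority. If the ensemble is flat or degenerate, the majority errs with probability at most $\exp(-m/18)$. Accept $\Phi$ if some majority accepts.

If $\Phi$ is gapped, all the ensembles are flat, and $\Phi$ is rejected with probability $1-o(1)$. If $\Phi$ is satisfiable, then with probability $1-o(1)$ some ensemble is degenerate and $\Phi$ is accepted. By \eqref{eq:dim}, the total running time is $\exp(O(m/\log^{\kappa_0}m))$. This contradicts Theorem \ref{thm:pcp}.
\endproof

\section{Proofs of the main results} \label{sec:proofs}
Two standard observations are needed. First, for probability measures $\mathbb{P}$ and $\mathbb{Q}$ and an event ${\cal A}$, the data processing inequality implies that
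$$
\mathbb{Q}^N({\cal A})\log\frac{1}{\mathbb{P}^N({\cal A})} \leq N\,\KL(\mathbb{Q}\|\mathbb{P})+\log 2 .
$$
Hence, if $N \geq 20/c$ and $\KL(\mathbb{Q}\|\mathbb{P}) \leq c/20$, then
\begin{equation} \label{eq:transfer}
\mathbb{P}^N({\cal A}) \leq \exp(-cN) \quad {\rm implies} \quad \mathbb{Q}^N({\cal A}) \leq 1/10 .
\end{equation}
In both proofs we take $N=\lceil Cd^C+20/c \rceil$.

Second, the samples used below are explicit functions of $M$, of gaussian variables and of $W$, and each of their coordinates has a bounded density. Polynomially many of their digits can therefore be generated in polynomial time, with an exponentially small error in total variation. Such an error is absorbed by a majority vote, and we ignore it.

\subsection{Proof of Theorem \ref{thm:main}}
Suppose that the procedure exists. Put $R=\lceil 40C \rceil$. Let $\zeta>0$ be a small rational constant, and let $\eta>0$ be a constant that is much smaller still.

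Given an ensemble $M$, let $g$ be a standard gaussian variable, $\Gamma$ a standard gaussian vector in ${\cal S}_d$ and $W$ the noise from Definition \ref{def:admissible}, all independent. Set
$$
X=R\big(g(I-M)+\zeta\Gamma\big), \qquad Y=Rg+W,
$$
and denote the law of $(M,g,\Gamma,Y)$ by $\mathbb{Q}$. Run the procedure on $N$ independent copies of $(X,Y)$, and let $\hat{A}$ be its output. Approximate $\|\hat{A}\|_1$ so as to reject whenever $\|\hat{A}\|_1>2$ and proceed whenever $\|\hat{A}\|_1 \leq 1$. Then draw a new copy of $M$, and accept if $\inr{\hat{A},I-M} \geq 1/2$. We will show that this test contradicts Theorem \ref{thm:core}.

If $M$ is $(q,\eta)$-flat, the spectral theorem gives $\E_Q|\inr{A,I-M}| \leq \eta\|A\|_1$ for every $A \in {\cal S}_d$. The test accepts with probability at most $4\eta \leq 1/3$.

Assume that $M$ is $(q,\eta)$-degenerate, and put $f^*=\inr{uu^T,\cdot} \in F_d$. Define a second law $\mathbb{P}$ as follows: $M$ is distributed according to $P$, $X$ is given by the same formula, and $Y=f^*(X)+W$.

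\medskip
\noindent{\it The problem defined by $\mathbb{P}$ is admissible.} Fix $S \in {\cal S}_d$. Conditioned on $M$, the variable $\inr{S,X}$ is a centred gaussian with standard deviation $RV$, where
$$
V=\big(\inr{S,I-M}^2+\zeta^2\|S\|_2^2\big)^{1/2}.
$$
Let $V_0$ be the number obtained by replacing $M$ with $\E_PM$ in this formula. By the second property in Definition \ref{def:ensembles}, $\|V-V_0\|_{L_q(P)} \leq \eta\|S\|_1$. Thus, if
\begin{equation} \label{eq:V0}
V_0 \geq 3\eta\|S\|_1,
\end{equation}
then $\|V\|_{L_q(P)} \leq 2\|V\|_{L_2(P)}$. Since $\|g\|_{L_p} \leq \sqrt{p}$, \eqref{eq:V0} implies that $\inr{S,X}$ is subgaussian up to order $q$.

Let $S=A-uu^T$, where $\|A\|_1 \leq 1$, and put $\Pi=I-uu^T$. Since $|\inr{Au,u}|+\|\Pi A\Pi\|_1 \leq \|A\|_1$,
$$
\|\Pi S\Pi\|_1=\|\Pi A\Pi\|_1 \leq 1-\inr{Au,u}=|\inr{Su,u}| \leq \|S\|_2 .
$$
The matrix $S-\Pi S\Pi$ has rank at most $2$ and Hilbert--Schmidt norm at most $\|S\|_2$. Hence $\|S\|_1 \leq 3\|S\|_2$, and \eqref{eq:V0} holds provided that $\eta \leq \zeta/9$.

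Next, let $\|S\|_1 \leq 2$ and $\|\inr{S,X}\|_{L_2} \geq 1/q$. Then $V_0 \geq 1/(qR)-2\eta$, and \eqref{eq:V0} holds provided that $\eta \leq 1/(8qR)$. This verifies Definition \ref{def:admissible}.

\medskip
\noindent{\it The two laws are close.} Given $(M,g,\Gamma)$, the two conditional laws of $Y$ are translates of each other by
$$
f^*(X)-Rg=R\big(\zeta\inr{\Gamma u,u}-g\inr{Mu,u}\big).
$$
A translation by $s$ changes the logarithm of the density of $W$ by at most $|s|^\alpha$. Also, $\E_Q\inr{Mu,u}=1$ and $\E_Q\inr{Mu,u}^{1/2} \leq \eta$, so H\"{o}lder's inequality gives $\E_Q\inr{Mu,u}^\alpha \leq \eta^{2\min\{\alpha,1-\alpha\}}$. By the chain rule,
$$
\KL(\mathbb{Q}\|\mathbb{P}) \leq \eta+R^\alpha\big(\zeta^\alpha+\eta^{2\min\{\alpha,1-\alpha\}}\big) \leq c/20
$$
when $\zeta$ and $\eta$ are small enough. This is the only place where $\alpha<1$ is used.

\medskip
By \eqref{eq:transfer}, with probability at least $9/10$ the output of the procedure on the simulated sample satisfies $\|\hat{A}\|_1 \leq 1$ and $\|\inr{\hat{A}-uu^T,X}\|_{L_2(\mathbb{P})} \leq C$. In that case,
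$$
\E_P|\inr{\hat{A},I-M}-1| \leq \E_P|\inr{\hat{A}-uu^T,I-M}|+\E_P\inr{Mu,u} \leq \frac{C}{R}+\eta \leq \frac{1}{20}.
$$
Therefore the event $\{\inr{\hat{A},I-M} \geq 1/2\}$ has $P$-probability at least $9/10$, and $Q$-probability at least $0.9/(1+\eta)$. The test accepts with probability at least $0.81/(1+\eta)>2/3$, which is the desired contradiction.
\endproof

\subsection{Proof of Theorem \ref{thm:cov}}
Suppose that one of the procedures exists, and let $\eta$ be a rational constant that is small in terms of $c$ and $C$. Given an ensemble $M$, let $X$ be a vector whose law conditioned on $M$ is the centred gaussian with covariance $M+3\eta I$. Run the procedure on $N$ independent copies of $X$.

Let $\mu$ be the law of $X$ when $M$ is distributed according to $Q$ in the flat case, and according to $P$ in the degenerate case. In both cases $\mu$ is symmetric. For every unit vector $v$, the conditional variance $V=\inr{Mv,v}+3\eta$ is within $\eta$, in $L_q$, of a constant that is at least $3\eta$. Thus $\|V\|_{L_q} \leq 2\|V\|_{L_1}$, and for $2 \leq p \leq q$,
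$$
\|\inr{X,v}\|_{L_p(\mu)} \leq \sqrt{p}\,\|V\|_{L_q}^{1/2} \leq \sqrt{2p}\,\|\inr{X,v}\|_{L_2(\mu)}.
$$
Hence $\mu$ is one of the measures considered in the theorem.

In the flat case the sample is drawn from $\mu$ itself. In the degenerate case, its law has relative entropy at most $\eta \leq c/20$ with respect to $\mu$, so \eqref{eq:transfer} applies. That law also has the form $(1-c)\mu+c\nu$, because $Q \geq P/(1+\eta)$. Therefore, for either type of procedure and in both cases, the chosen requirement in \eqref{eq:cov} holds with probability at least $2/3$.

In the flat case $\Sigma=(1+3\eta)I$. In the degenerate case, $\|\Sigma\| \leq 1+4\eta$ and $\inr{\Sigma u,u} \leq 4\eta$. Consider the smallest eigenvalue of $\hat{\Sigma}$. Under the first requirement it is at least $2/3$ in the flat case, and at most $4\eta+(1+4\eta)/3<1/2$ in the degenerate one. Under the second requirement the two bounds are $1/C$ and $4C\eta<1/(2C)$. Either way the two cases can be told apart in polynomial time, contradicting Theorem \ref{thm:core}.
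\endproof

\appendix
\section{The benchmark} \label{app:benchmark}
We prove Theorem \ref{thm:benchmark} using the small-ball argument of \cite{Men15,Men}. Each of the events below has probability at least $1-2\exp(-c_1N)$ when $N \geq Cd^2$, and the stated confidence follows by adjusting the constants.

Every $h \in F_d-f^*$ satisfies $\|h\|_{L_4} \leq 4\|h\|_{L_2}$. By the Paley--Zygmund inequality, $Pr(|h| \geq \|h\|_{L_2}/2) \geq \eps$ for an absolute constant $\eps>0$. The family of sets $\{x : |\inr{A,x}| \geq s\}$ has VC dimension $\lesssim d^2$. Hence, by the uniform law of large numbers \cite{Ver}, for every $h \in F_d-f^*$,
\begin{equation} \label{eq:sb}
|\{i : |h(X_i)| \geq \|h\|_{L_2}/2\}| \geq \eps N/2 .
\end{equation}
In particular, $P_N|h| \geq \eps\|h\|_{L_2}/4$.

Put $\tau=\eps^2/512$ and select $\gamma$ for which $Pr(|W|>\gamma) \leq \tau/2$. With high probability, the set ${\cal I}=\{i : |W_i|>\gamma\}$ has at most $\tau N$ elements. Set $h=\hat{f}-f^*$.

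In the first case of the theorem, $|\hat{f}(X_i)-Y_i|>\gamma$ for at most $\tau N$ indices. Thus $|h(X_i)| \leq 2\gamma$ for all but $2\tau N<\eps N/2$ of the indices, and \eqref{eq:sb} gives $\|h\|_{L_2} \leq 4\gamma$.

In the second case, the Huber loss with parameter $1$ lies between $|t|-1/2$ and $|t|$. Therefore
\begin{equation} \label{eq:lad}
P_N|h-W| \leq P_N|W|+1 .
\end{equation}
If $\alpha=1$, Bernstein's inequality shows that $P_N|W| \leq 2$ with high probability. Then $\eps\|h\|_{L_2}/4 \leq P_N|h| \leq 5$.

If $q=\infty$, every linear functional of $X$ is subgaussian. With high probability all of them satisfy $P_Nh^2 \leq 2\|h\|_{L_2}^2$ (see \cite{Ver}). The difference $|h(X_i)-W_i|-|W_i|$ is at least $|h(X_i)|-2\gamma$ outside ${\cal I}$, and at least $-|h(X_i)|$ on ${\cal I}$. By \eqref{eq:lad} and the Cauchy--Schwarz inequality,
$$
1+2\gamma \geq P_N|h|-\frac{2}{N}\sum_{i \in {\cal I}}|h(X_i)| \geq \Big(\frac{\eps}{4}-2\sqrt{2\tau}\Big)\|h\|_{L_2}=\frac{\eps}{8}\|h\|_{L_2}.
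$$
\endproof

\end{document}
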